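# Hidden levels and resonant schedules in hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for hierarchical variational inequalities give the upper level a vanishing weight of order $k^{-\delta}$ and choose $\delta$ to balance two convergence rates. We ask whether $\delta$ also decides which solution is computed. For tame data, such as semialgebraic data, we answer this for the variance-reduced extragradient method. A two-level problem carries finitely many further, hidden levels, and the method resolves exactly those of order at most $1/\delta$. This gives a necessary and sufficient condition for bounded iterates, in place of the Attouch–Czarnecki condition. When the iterates are bounded, their average converges almost surely for all but finitely many $\delta$. At the exceptional values it can rotate forever, at constant speed in $\ln k$. Every $\delta=1/m$ with integer $m\ge2$ is exceptional for some pair of matrix games, including the rate-balancing choices $1/2$ and $1/3$.

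## 1 Introduction

A hierarchical variational inequality (VI) uses one equilibrium problem to choose among the solutions of another. If the upper level is merely monotone, it may leave many candidates, and the algorithm makes the final choice. Gap functions vanish on all of these candidates, so complexity bounds say nothing about that choice.

Let $\mathcal X=\mathbb R^d$. Given monotone operators $F_1,F_2$ and convex functions $g_1,g_2$, the problem is
$$
\text{find }x^*\in\mathcal S_2\triangleq\operatorname{zer}(F_2+\partial g_2)\ \text{ with }\ \langle F_1(x^*),x-x^*\rangle+g_1(x)-g_1(x^*)\ge0\quad\forall x\in\mathcal S_2. \tag{P}
$$
Its solution set is $\mathcal S_1$. Dvurechensky, Ebner, Schnebel, Shtern and Staudigl [15] solve (P) by variance-reduced extragradient steps on
$$
A_\beta\triangleq V_\beta+\partial G_\beta,\qquad V_\beta\triangleq F_2+\beta F_1,\qquad G_\beta\triangleq g_2+\beta g_1,
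$$
using $\beta_k=a(k+b)^{-\delta}$ at step $k$. In their analysis, $\delta$ trades feasibility against optimality. We ask: *does $\delta$ change which solution the method selects, or whether it selects one at all?*

**Example 1.1 (two matrix games).** Section 3 constructs two $4\times4$ zero-sum games, one for each level, such that $\mathcal S_1$ contains a disc. For $\delta>1/3$, the output can settle arbitrarily close to any point of the disc. For $\delta<1/3$, it converges to the centre from every start. For $\delta=1/3$, it can circle the centre forever. Both gap functions tend to zero in all three cases, provided $\delta<1$.

### 1.1 Related works

**Hierarchical VIs.** Deterministic extragradient methods achieve gap bounds $O(K^{-\delta})$ and $O(K^{-(1-\delta)})$ [16, 22]. The finite-sum method of [15] achieves $O(K^{-\delta})$ and $O(K^{-(1-2\delta)})$, and [17] improves the resulting complexity. Both finite-sum papers obtain bounded iterates from the summability condition of Attouch and Czarnecki [6]. Conditions of that type also underlie the convergence theorems for trajectories, iterates or averages in [4, 6, 9, 10, 16]. Closest to our question are the ergodic theorems of Attouch, Cabot and Czarnecki [4] and of Boţ, Chenchene, Csetnek and Hulett [9]. They hold in Hilbert space and place the limit in $\mathcal S_1$.

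**Multiscale limits.** Rescaling a perturbed problem to reveal further selection criteria is classical for minimization [2, 3] and for linear systems [12]. We apply this idea to monotone operators. Our comparison sequences adapt path-following [5] and almost-orbit [19] arguments. We also use the description of limit sets of contraction semigroups in [13], and a rotating-frame version of the Opial–Passty argument [20]. Without tameness, regularization paths are known to behave badly [8].

### 1.2 Outline of results and comparison

We attach to (P) a decreasing family of closed convex sets $\Sigma_r$, $r>0$. It satisfies $\Sigma_1=\mathcal S_1$ and has finitely many jumps. Theorem 2.4 shows that the iterates are bounded if and only if $\Sigma_{1/\delta}\ne\varnothing$. This holds for every $\delta$ when $\mathcal S_1$ is nonempty and bounded. The theorem then describes the averaged iterate up to $o(1)$, identifies its possible limits, and characterizes the exponents at which convergence can fail.

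We need neither weak sharpness, nor a multiplier rule, nor a compact domain. For tame data and $\delta\le1$, the hypotheses of [15] force $\Sigma_{1/\delta}=\mathcal S_1$, so they exclude the effect studied here. They also exclude nontrivial lower-level matrix games with a fully mixed equilibrium (Remark 2.7), which our results cover. For polyhedral problems, the only possible exceptional exponents are $1,1/2,\dots,1/d$.

Our scope is the Euclidean method with a constant step size. We do not treat its Bregman variant, and we give no rate of convergence to the limit point.

## 2 Tame Setup

### 2.1 Preliminaries

**Assumption 1.**

(i) The operators $F_i:\mathcal X\to\mathcal X$ are monotone. The functions $g_i$ are proper, convex and lower semicontinuous. Moreover $\operatorname{dom}g_2\subseteq\operatorname{dom}g_1$ and $\mathcal S_2\neq\varnothing$.

(ii) There are a random index $\xi$ with finitely many values and maps $F_i^\xi$ with $\mathbb EF_i^\xi=F_i$. For $0<\beta\le\bar\beta$, the map $V_\beta^\xi\triangleq F_2^\xi+\beta F_1^\xi$ satisfies
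$$\mathbb E\|V_\beta^\xi(x)-V_\beta^\xi(y)\|^2\le L^2\|x-y\|^2\qquad\forall x,y\in\mathcal X.$$

Part (ii) is the mean-square condition of [1], which is also the form used in the proofs of [15].

We call a set or function *tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and real powers [14, 18]. Appendix A lists the three properties of this class that we use.

**Assumption 2.** The functions $g_1,g_2$ and the restrictions of $F_1,F_2$ to $\operatorname{dom}g_2$ are tame.

This covers all semialgebraic data, including matrix games, quadratic costs and semidefinite constraints. It also covers analytic operators on compact semialgebraic domains. Both assumptions are in force throughout, except in Example 4.3.

Write $H_i(x,u)\triangleq\langle F_i(u),x-u\rangle+g_i(x)-g_i(u)$. The gap functions of [15] are
$$
\Theta_{\rm Feas}(x|\mathcal U)\triangleq\sup_{u\in\mathcal U}H_2(x,u),\qquad \Theta_{\rm Opt}(x|\mathcal U\cap\mathcal S_2)\triangleq\sup_{u\in\mathcal U\cap\mathcal S_2}H_1(x,u).
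$$

**Definition 2.1.** For $r>0$, write $v\in B_r(u)$ if there are pairs $(u_\beta,v_\beta)\in\operatorname{graph}A_\beta$ with $(u_\beta,\beta^{-r}v_\beta)\to(u,v)$ as $\beta\downarrow0$. Set $\Sigma_r\triangleq\operatorname{zer}B_r$. We call $r$ a *level* if $\Sigma_r\ne\bigcap_{s<r}\Sigma_s$. Levels $r>1$ are *hidden*.

Thus $\Sigma_r$ consists of the limits of points that solve the regularized problem with residual $o(\beta^r)$.

**Proposition 2.2.**

(i) $B_r$ is empty or maximally monotone. The set $\Sigma_r$ is closed and convex, and $\Sigma_r\subseteq\operatorname{dom}B_r\subseteq\Sigma_s$ for $s<r$.

(ii) $\Sigma_r=\mathcal S_2$ for $r<1$, and $\Sigma_1=\mathcal S_1$.

(iii) There are finitely many levels, and they are rational for semialgebraic data. If $(s,r]$ contains no level, then $\Sigma_s=\Sigma_r$.

(iv) If $\mathcal S_1$ is nonempty and bounded, then every $\Sigma_r$ is nonempty.

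The proof is in Appendix B.

When $\Sigma_r\neq\varnothing$, let $(T^r_s)_{s\ge0}$ be the semigroup of $\dot x\in-B_r(x)$ on the closure of $\operatorname{dom}B_r$. Let $\mathcal R_r$ be its set of *recurrent* points, that is, the points $q$ with $T^r_{s_n}q\to q$ for some $s_n\to\infty$. Then $\Sigma_r\subseteq\mathcal R_r\subseteq\bigcap_{s<r}\Sigma_s$. On $\mathcal R_r$ the semigroup acts by rotations (Lemma A.1).

**Definition 2.3.** We call $r$ *resonant* if $\Sigma_r\neq\varnothing$ and $\mathcal R_r\ne\Sigma_r$.

Every resonant value is a level, so there are finitely many.

### 2.2 The variance-reduced extragradient method

Fix $\theta\in(0,1]$, $\alpha=1-\theta$, $\gamma\in(0,1)$ and $0<\tau\le\gamma\sqrt\theta/L$. Let $\beta_k=a(k+b)^{-\delta}$, where $a,b,\delta>0$ and $\beta_0\le\bar\beta$. Abbreviate $V_k=V_{\beta_k}$ and $G_k=G_{\beta_k}$.

**Algorithm 1** ([15]). Choose $x_0=w_0\in\mathcal X$. For $k\ge0$, draw an independent copy $\xi_k$ of $\xi$ and set
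$$
\begin{aligned}
z_k&=\alpha x_k+\theta w_k,\\
y_{k+1}&=\operatorname{prox}_{\tau G_k}\big(z_k-\tau V_k(w_k)\big),\\
x_{k+1}&=\operatorname{prox}_{\tau G_k}\big(z_k-\tau[V_k(w_k)+V_k^{\xi_k}(y_{k+1})-V_k^{\xi_k}(w_k)]\big).
\end{aligned}
$$
Independently, set $w_{k+1}=x_{k+1}$ with probability $\theta$, and $w_{k+1}=w_k$ otherwise.

The output is $\bar y^K\triangleq K^{-1}\sum_{k=1}^Ky_k$. With $\theta=1$ and an exact oracle, this is the deterministic regularized extragradient method.

### 2.3 Analysis

Our main result says that the output follows an orbit of $B_{1/\delta}$ in logarithmic time. Appendix C contains the proofs for this subsection.

**Theorem 2.4.** Let $r=1/\delta$ and $\nu\triangleq\tau a^r/(2-\theta)$.

(i) If $\Sigma_r=\varnothing$, then $\sup_k(\|x_k\|+\|y_k\|)=\infty$ almost surely.

Suppose instead that $\Sigma_r\ne\varnothing$. Then the following hold.

(ii) Almost surely the iterates are bounded, and there is a random point $q\in\mathcal R_r$ with
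$$
\bar y^K-T^r_{\nu\ln K}(q)\longrightarrow0 .
$$
In particular, if $r$ is not resonant, then $\bar y^K$ converges almost surely to a point of $\Sigma_r$.

(iii) Whether or not $r$ is resonant, the logarithmic average $\big(\sum_{k\le K}y_k/k\big)/\big(\sum_{k\le K}1/k\big)$ converges almost surely to a point of $\Sigma_r$.

(iv) Fix $x_0\in\mathcal R_r$ and let $b\to\infty$. If $x_0\in\Sigma_r$, then $\mathbb E\|q-x_0\|^2\to0$. If $x_0\notin\Sigma_r$, the probability that $(\bar y^K)$ converges tends to zero.

By (iv), no smaller closed set can replace $\Sigma_{1/\delta}$, and every resonant exponent does produce nonconvergence. By (iii), a change of averaging weights always restores convergence.

The same analysis gives the deterministic gap rates along almost every path. The constant is random, so these bounds complement the bounds in expectation of [15, 17].

**Proposition 2.5.** Let $\delta\in(0,1)$ and $\Sigma_{1/\delta}\ne\varnothing$. Let $\mathcal U\subseteq\operatorname{dom}g_2$ be a compact set that meets $\mathcal S_2$ and on which $g_1$ is bounded. Almost surely there is $C<\infty$ such that, for all $K$,
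$$
\Theta_{\rm Feas}(\bar y^K|\mathcal U)\le CK^{-\delta},\qquad\Theta_{\rm Opt}(\bar y^K|\mathcal U\cap\mathcal S_2)\le CK^{-(1-\delta)} .
$$

In two situations no averaging is needed.

**Proposition 2.6.** Let $r=1/\delta$ and $\Sigma_r\ne\varnothing$. Suppose that either

(a) no level lies in $(r/2,r]$, or

(b) $F_1$ and $F_2$ are gradients of convex functions.

Then $x_k$, $y_k$ and $w_k$ converge almost surely to a common point of $\Sigma_r$.

Condition (a) holds for all sufficiently small $\delta$. Case (b) is simple bilevel optimization.

**Remark 2.7 (the Attouch–Czarnecki condition).** This condition asks that
$$
h_k(p)\triangleq\sup_{z\in\mathcal S_2,\ y\in\operatorname{dom}g_2}\{H_2(z,y)+\beta_k\langle p,y\rangle\}-\beta_k\sup_{z\in\mathcal S_2}\langle p,z\rangle
$$
be summable for each vector $p$ normal to $\mathcal S_2$. Let $\delta\le1$ and $x^*\in\mathcal S_1$, and assume the hypotheses of [15]. Start the method at $x^*$, with $b+k_0$ in place of $b$. Lemma 2.5 of [15] and its proof give bounded iterates and, for some such $p$,
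$$\mathbb E\limsup_k\|y_k-x^*\|^2\le2\tau\sum_{k\ge k_0}h_k(p).$$
By Theorem 2.4(i) and (iii), the right side bounds $\operatorname{dist}(x^*,\Sigma_{1/\delta})^2$. Letting $k_0\to\infty$ gives $\Sigma_{1/\delta}=\mathcal S_1$.

Now let the lower level be a matrix game with a fully mixed equilibrium $z$, in which not every profile is an equilibrium. Then $H_2(z,y)=0$ for every profile $y$, and $\mathcal S_2$ is a proper affine slice of the strategy set. Take $p\neq0$ parallel to the strategy set and orthogonal to that slice. Then $h_k(p)\ge c\beta_k$ with $c>0$, so the condition fails for every $\delta\le1$.

## 3 Polyhedral Setup

For affine VIs, which include both experiments of [15], the dimension alone limits where the levels can lie.

**Proposition 3.1.** Let $F_1,F_2$ be affine, let $g_1=0$, and let $g_2$ be the indicator of a polyhedron. Then every level belongs to $\{1,\dots,d\}$.

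Suppose also that $\mathcal S_1$ is nonempty and bounded. Then $\bar y^K$ converges almost surely for every $\delta\notin\{1,1/2,\dots,1/d\}$, and the iterates themselves converge for $\delta\le1/(2d)$.

Every reciprocal $1/m$ with $m\ge2$ is exceptional for some problem of this kind.

**Theorem 3.2.** For each integer $m\ge2$ there is an instance of (P) whose two levels are $(m+1)\times(m+1)$ matrix games, with the following properties. Let $z^\circ$ be the pair of uniform strategies. The set $\mathcal S_1$ contains a disc $\mathcal D$ centred at $z^\circ$, and:

(i) If $\delta>1/m$, then $\mathcal D\subseteq\Sigma_{1/\delta}$.

(ii) If $\delta=1/m$ and $x_0\in\mathcal D\setminus\{z^\circ\}$, the probability that $(\bar y^K)$ converges tends to zero as $b\to\infty$.

(iii) If $1/(2m)<\delta<1/m$, then $\bar y^K\to z^\circ$ almost surely from every start. For $x_0\in\mathcal D\setminus\{z^\circ\}$, the probability that $(y_k)$ converges tends to zero as $b\to\infty$.

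(iv) If $\delta\le1/(2m)$, then $y_k\to z^\circ$ almost surely from every start.

For the deterministic method, the failures in (ii) and (iii) therefore occur for all large $b$. Part (iii) also shows that the endpoint $r/2$ in Proposition 2.6(a) is sharp. The proofs are in Appendix D.

## 4 Examples

**Example 4.1 (a solvable problem with unbounded iterates).** In $\mathbb R^3$, take $g_1=g_2=0$, $F_2(x)=e_3\times x$ and $F_1(x)=e_1\times x+e_1$. Then $\mathcal S_1=\mathcal S_2=\mathbb Re_3$. Since $\langle A_\beta(x),e_3+\beta e_1\rangle=\beta^2$ for every $x$, we have $\Sigma_2=\varnothing$. By Proposition 3.1, $\Sigma_r=\mathcal S_1$ for $r<2$. The iterates are thus bounded if and only if $\delta>1/2$.

**Example 4.2 (the weak sharpness threshold).** Under weak sharpness of order $\rho$, [15] requires $\delta>1/\rho^*$, where $\rho^*=\rho/(\rho-1)$. A hidden level can sit exactly at $\rho^*$. Let $\rho>1$, $F_2=0$, $F_1=(0,-1)$ and $g_1=0$. Let $g_2(s,t)=t^\rho s^{1-\rho}/\rho$ on $[1,2]\times[0,1]$, and $+\infty$ elsewhere. Then $\mathcal S_1=\mathcal S_2=[1,2]\times\{0\}$ is weakly sharp of order $\rho$.

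Differentiation gives $(-\beta^{\rho^*}/\rho^*,0)\in A_\beta(s,s\beta^{\rho^*-1})$ for small $\beta$. Hence $(-1/\rho^*,0)\in B_{\rho^*}(s,0)$ for all $s\in[1,2]$. By monotonicity, only $(2,0)$ can be a zero of $B_{\rho^*}$. So $\Sigma_{1/\delta}$ is the whole segment for $\delta>1/\rho^*$, and is $\{(2,0)\}$ for $\delta\le1/\rho^*$.

**Example 4.3 (tameness cannot be dropped).** For $j\ge1$, put $p_j=((-1)^j,2^{-j})$ and $c_j=e^{-j^2}$. Let the epigraph of $g_2$ be the closed convex hull of the half-lines $\{p_j\}\times[c_j,\infty)$. Take $F_1,F_2,g_1$ as in Example 4.2, and run the deterministic method with any $\delta\in(0,1)$.

Let $j$ be large and $\beta\in I_j\triangleq[2^{j+2}c_j,\,c_{j-1}]$. The number $c_i-\beta2^{-i}$ is at most $-\frac34\beta2^{-j}$ for $i=j$, and at least $-\frac12\beta2^{-j}$ for $i\neq j$. Since $\|p_i-p_j\|\le3$, convexity shows that $\Phi_\beta\triangleq g_2+\beta\langle F_1,\cdot\rangle$ satisfies
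$$
\Phi_\beta(x)-\Phi_\beta(p_j)\ge\tfrac1{12}\beta2^{-j}\|x-p_j\|\qquad\forall x.
$$
Let $k_j\le k<K_j$ be the indices with $\beta_k\in I_j$. Summing the energy inequality (C.2), which does not use tameness, gives
$$
\frac1{K_j}\sum_{k_j\le k<K_j}\|y_{k+1}-p_j\|\le C\,2^jK_j^{\delta-1}\longrightarrow0 .
$$
Since $k_j/K_j\to0$, we get $\bar y^{K_j}-p_j\to0$. The average therefore accumulates at both $(1,0)$ and $(-1,0)$, for every $\delta\in(0,1)$.

## A Tools

**Tame functions.** We use the following facts from [14, Section 4] and [18].

- **(T1)** Sets and functions defined from tame ones by first-order formulas are tame. This includes infima, limits, subdifferentials and resolvents. The same holds for semialgebraic objects.
- **(T2)** Let $f(t,p)$, $t\in[1,2]$, be tame and real-valued. There is $N$ such that, for each $p$, the interval splits into at most $N$ points and intervals on which $f(\cdot,p)$ is monotone. Hence the variation of $f(\cdot,p)$ is at most $C\sup_t|f(t,p)|$, with $C$ independent of $p$.
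- **(T3)** Let $f(\beta,p)$, $\beta>0$, be tame and real-valued. There is a finite set of real exponents with the following property. For each $p$, either $f(\beta,p)=0$ for all small $\beta$, or $f(\beta,p)\sim c\beta^e$ as $\beta\downarrow0$, with $c\ne0$ and $e$ in that set. For semialgebraic $f$, the exponents are rational.

**Robbins–Siegmund lemma** [21]. Let $X_k,Z_k\ge0$ be adapted, and suppose $\mathbb E_kX_{k+1}\le(1+c_k)X_k+c_k'-Z_k$ with summable $c_k,c_k'\ge0$. Then almost surely $X_k$ converges and $\sum Z_k<\infty$.

**Semigroups.** A maximally monotone $B$ generates a continuous semigroup of nonexpansive maps $T_s$ on the closure of its domain. Every locally Lipschitz solution of $\dot x\in-B(x)$ is an orbit. For $v\in B(u)$,
$$
\tfrac12\|T_sx-u\|^2-\tfrac12\|x-u\|^2\le-\int_0^s\langle v,T_tx-u\rangle\,dt. \tag{A.1}
$$
See [11] for these facts, and [7] for the standard convex analysis used below. The next lemma is essentially classical [13]. We prove the form we need.

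**Lemma A.1.** Let $0\in B(0)$. The recurrent set $\mathcal R$ is closed, convex and invariant, and $\operatorname{dist}(T_sx,\mathcal R)\to0$ for every $x$. Let $W=\operatorname{span}\mathcal R$. There is a skew-symmetric matrix $Q$, vanishing on $W^\perp$, with
$$
T_sq=e^{-sQ}q\quad\text{and}\quad Qq\in B(q)\qquad(q\in\mathcal R,\ s\ge0).
$$
In particular, $\operatorname{zer}B=\mathcal R\cap\ker Q$.

*Proof.* By Arzelà–Ascoli, choose $t_n\to\infty$ with $t_{n+1}\ge3t_n$ and $T_{t_n}\to U$ locally uniformly. Along a subsequence, $T_{t_{n+1}-2t_n}\to U'$. Along it, $s_n\triangleq t_{n+1}-t_n\to\infty$ and $T_{s_n}\to P\triangleq UU'$. Also $PU=\lim T_{t_{n+1}}=U$, so $P^2=P$.

The map $P$ is nonexpansive and commutes with each $T_s$. Thus $\operatorname{Fix}P$ is closed, convex and invariant, and its points are recurrent. The nonincreasing function $s\mapsto\|T_sx-T_sPx\|$ tends to $\|Px-P^2x\|=0$. So every orbit approaches $\operatorname{Fix}P$, and $\mathcal R=\operatorname{Fix}P$.

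For $q,q'\in\mathcal R$, the function $s\mapsto\|T_sq-T_sq'\|$ is nonincreasing with limit $\|q-q'\|$, so it is constant. Since $T_s0=0$, the map $T_s$ preserves inner products on $\mathcal R$ and extends to a linear isometry of $W$. These isometries form a continuous semigroup, hence equal $e^{-sQ}$ with $Q$ skew. Differentiating (A.1) at $s=0$ gives $\langle Qq-v,q-u\rangle\ge0$ on the graph of $B$. Maximality yields $Qq\in B(q)$. ∎

## B Facts on the rescaled limits

This appendix proves Proposition 2.2. For fixed $r$, let $J_\beta\triangleq(I+\beta^{-r}A_\beta)^{-1}$. This map is firmly nonexpansive, and $J_\beta(p)$ is tame in $(\beta,p)$.

**Proof of (i).** By nonexpansiveness, $v\in B_r(u)$ if and only if $J_\beta(u+v)\to u$. Suppose $B_r$ is nonempty. Then $J_\beta(p)$ stays bounded as $\beta\downarrow0$ for one $p$, and hence for every $p$. By (T3) it has a limit $J_0(p)$. The map $J_0=(I+B_r)^{-1}$ is firmly nonexpansive and everywhere defined, so $B_r$ is maximally monotone. Its zero set is therefore closed and convex. The inclusions follow from Definition 2.1.

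By equicontinuity, the convergence is uniform on balls. Applying (T3) to the supremum gives, for each $R$, an $\eta>0$ with
$$
\sup_{\|p\|\le R}\|J_\beta(p)-J_0(p)\|=O(\beta^\eta). \tag{B.1}
$$

**Proof of (ii).** Let $r\le1$ and $u_\beta=J_\beta(p)$. Monotonicity and the subgradient inequality give
$$
H_2(u_\beta,z)+\beta H_1(u_\beta,z)+\beta^r\langle u_\beta-p,u_\beta-z\rangle\le0\qquad\forall z\in\operatorname{dom}g_2. \tag{B.2}
$$
For $z\in\mathcal S_2$ the first term is nonnegative, so
$$
\beta^{1-r}H_1(u_\beta,z)+\langle u_\beta-p,u_\beta-z\rangle\le0. \tag{B.3}
$$
Since $H_1(\cdot,z)$ has an affine minorant, $u_\beta$ is bounded as $\beta\downarrow0$. It therefore has a limit $u$. By (B.2) and lower semicontinuity, $H_2(u,z)\le0$ for all $z\in\operatorname{dom}g_2$. Minty's lemma gives $u\in\mathcal S_2$.

If $r<1$, then (B.3) shows that $u$ is the projection of $p$ onto $\mathcal S_2$. Hence $\Sigma_r=\mathcal S_2$.

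If $r=1$, it gives $H_1(u,z)+\langle u-p,u-z\rangle\le0$ for all $z\in\mathcal S_2$. If $u=p$, Minty's lemma yields $p\in\mathcal S_1$. Conversely, if $p\in\mathcal S_1$, then $H_1(u,p)\ge0$, and the choice $z=p$ yields $u=p$.

**Proof of (iii).** For $\varepsilon>0$, consider the tame function
$$
\phi(\beta,x,\varepsilon)\triangleq\min\Big\{1,\ \inf\{\|v\|_\infty:\ v\in A_\beta(u),\ \|u-x\|_\infty\le\varepsilon\}\Big\}.
$$
Let $\operatorname{ord}(x,\varepsilon)$ be its exponent in (T3), with value $\infty$ if $\phi$ vanishes for small $\beta$. It takes finitely many values. Define the depth of $x$ by $\operatorname{dep}(x)\triangleq\min_\varepsilon\operatorname{ord}(x,\varepsilon)$.

By a diagonal argument, $x\in\Sigma_r$ if and only if $\phi(\beta,x,\varepsilon)=o(\beta^r)$ for every $\varepsilon$. Hence
$$
\Sigma_r=\{x:\operatorname{dep}(x)>r\}.
$$
The levels are thus the finite positive values of the depth, which proves (iii).

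The exponent in (T3) can be read off along any sequence $\beta_n\to0$. We therefore also obtain
$$
v_n\in A_{\beta_n}(u_n),\quad u_n\to x,\quad v_n=o(\beta_n^r)\quad\Longrightarrow\quad x\in\Sigma_r. \tag{B.4}
$$

**Proof of (iv).** Take the resolvents for $r=1$, so that $\operatorname{Fix}J_0=\mathcal S_1$. Let $\Pi$ be the projection onto a closed ball whose interior contains $\mathcal S_1$. Brouwer's theorem gives points $u_\beta=\Pi J_\beta(u_\beta)$. Along a sequence $\beta_n\to0$, they converge to some $x=\Pi J_0(x)$. For $z\in\mathcal S_1$,
$$
\|x-z\|^2\le\|J_0(x)-z\|^2\le\|x-z\|^2-\|x-J_0(x)\|^2.
$$
Thus $x\in\mathcal S_1$, and $u_{\beta_n}$ is eventually interior to the ball. Then $0\in A_{\beta_n}(u_{\beta_n})$. By (B.4), $x$ belongs to every $\Sigma_r$. ∎

## C Proofs of Section 2

Let $\mathbb E_k$ denote expectation given all draws before step $k$. Each iterate takes finitely many values, so conditional inequalities hold for all test points at once. Put $r=1/\delta$ and $\lambda\triangleq\tau/(1+\alpha)$, so that $\lambda\beta_k^r=\nu/(k+b)$.

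### C.1 Energy estimates

Define
$$
\begin{aligned}
\mathcal E_k(u)&\triangleq\alpha\|x_k-u\|^2+\|w_k-u\|^2,\qquad\zeta_k\triangleq\frac{\alpha x_k+w_k}{1+\alpha},\\
\Psi_k(u)&\triangleq\langle V_k(y_{k+1}),y_{k+1}-u\rangle+G_k(y_{k+1})-G_k(u),\\
D_k&\triangleq\alpha\|y_{k+1}-x_k\|^2+(1-\gamma)\big(\theta\|y_{k+1}-w_k\|^2+\mathbb E_k\|x_{k+1}-y_{k+1}\|^2\big).
\end{aligned}
$$
We have $\|\zeta_k-u\|^2\le\mathcal E_k(u)$ and
$$
\mathcal E_k(u-h)=\mathcal E_k(u)+2(1+\alpha)\langle h,\zeta_k-u\rangle+(1+\alpha)\|h\|^2. \tag{C.1}
$$
The energy inequality of [1] and [15, Lemma 2.4] reads
$$
\mathbb E_k\mathcal E_{k+1}(u)+2\tau\Psi_k(u)\le\mathcal E_k(u)-D_k\qquad\forall u\in\operatorname{dom}g_2. \tag{C.2}
$$
To verify it, write $y=y_{k+1}$ and $S=V_k^{\xi_k}(y)-V_k^{\xi_k}(w_k)$. Add the prox inequality for $y$, tested at $x_{k+1}$, to the one for $x_{k+1}$, tested at $u$. This gives
$$
\begin{aligned}
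\|x_{k+1}-u\|^2\le{}&\alpha\|x_k-u\|^2+\theta\|w_k-u\|^2-\alpha\|y-x_k\|^2-\theta\|y-w_k\|^2-\|x_{k+1}-y\|^2\\
&-2\tau\big[\langle V_k(w_k)+S,y-u\rangle+G_k(y)-G_k(u)\big]+2\tau\langle S,y-x_{k+1}\rangle.
\end{aligned}
$$
The bracket has conditional mean $\Psi_k(u)$. By Young's inequality, the last term has conditional mean at most $\gamma\theta\|y-w_k\|^2+\gamma\mathbb E_k\|x_{k+1}-y\|^2$. Finally,
$$\mathbb E_k\mathcal E_{k+1}(u)=\mathbb E_k\|x_{k+1}-u\|^2+\alpha\|w_k-u\|^2.$$
This proves (C.2). The last identity also gives
$$
\mathcal E_k(y_{k+1})+\mathbb E_k\mathcal E_{k+1}(y_{k+1})\le CD_k. \tag{C.3}
$$
By monotonicity and convexity,
$$
\Psi_k(u)\ge\langle v,y_{k+1}-u\rangle\qquad\text{whenever }v\in A_{\beta_k}(u). \tag{C.4}
$$

### C.2 Moving comparison points

Call a deterministic sequence $(u_k,v_k)\in\operatorname{graph}A_{\beta_k}$ a *guide* if
$$
\Delta\triangleq\sum_{k\ge0}\big(\chi_k+\|v_k\|^2\big)<\infty,\qquad\text{where }\chi_k\triangleq\|u_{k+1}-u_k+\lambda v_k\|.
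$$

**Lemma C.1.** For every guide, $\mathcal E_k(u_k)$ converges almost surely, $\sum_k\mathbb ED_k<\infty$, and
$$
\mathbb E\lim_k\mathcal E_k(u_k)\le e^\Delta\big(\mathcal E_0(u_0)+C\Delta\big).
$$
The constant $C$ depends only on $\tau,\theta,\gamma$.

*Proof.* By (C.1), (C.2) and (C.4),
$$
\mathbb E_k\mathcal E_{k+1}(u_k-\lambda v_k)\le\mathcal E_k(u_k)-D_k+2\tau\langle v_k,\mathbb E_k\zeta_{k+1}-y_{k+1}\rangle+\tau\lambda\|v_k\|^2.
$$
By (C.3) and Young's inequality, the right side is at most $\mathcal E_k(u_k)-D_k/2+C\|v_k\|^2$. For any $u,h$, we also have $\mathcal E_{k+1}(u+h)\le(1+\|h\|)(\mathcal E_{k+1}(u)+2\|h\|)$. Therefore
$$
\mathbb E_k\mathcal E_{k+1}(u_{k+1})\le(1+\chi_k)\big(\mathcal E_k(u_k)+C\|v_k\|^2+2\chi_k\big)-D_k/2.
$$
The Robbins–Siegmund lemma gives convergence. Taking expectations, iterating and applying Fatou's lemma gives the other two claims. ∎

Assume now that $\Sigma_r\ne\varnothing$, and translate so that $0\in\Sigma_r$. Take $\mathcal R=\mathcal R_r$, $W$ and $Q$ from Lemma A.1. Put $s_k\triangleq\nu\ln((k+b)/b)$. The next lemma lets us lift curves in the graph of $B_r$ to the graphs of $A_{\beta_k}$, with an error of finite variation.

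**Lemma C.2.** Let $M$ be skew-symmetric, let $p\in\mathcal X$, and set $\ell_k\triangleq(J_{\beta_k}-J_0)(e^{-s_kM}p)$. Then $\ell_k\to0$, and
$$
\|\ell_0\|+\sum_{k\ge0}\Big(\|\ell_{k+1}-\ell_k\|+\frac{\|\ell_k\|}{k+b}\Big)
$$
is finite and tends to zero as $b\to\infty$.

*Proof.* We have $\ell_k=\ell(k+b)$, where $\ell(t)\triangleq(J_{at^{-\delta}}-J_0)(e^{-\nu\ln(t/b)M}p)$. By (B.1), $\|\ell(t)\|\le Ct^{-\delta\eta}$ for $t\ge t_0$, with $C$ and $t_0$ independent of $b$. For $t\in[1,2]$,
$$
\ell(Tt)=(J_{\beta t^{-\delta}}-J_0)\big(e^{-\nu(\ln t)M}p'\big),\qquad\beta=aT^{-\delta},\quad p'=e^{-\nu\ln(T/b)M}p.
$$
The right side is tame in $(t,\beta,p')$, because $t\mapsto e^{-\nu(\ln t)M}$ is analytic near $[1,2]$. By (T2), the variation of $\ell$ on $[T,2T]$ is at most $C'T^{-\delta\eta}$ for all $T\ge t_0$. Summing over dyadic intervals proves the claim. ∎

Fix $p\in\mathcal R$ and put $p_k\triangleq e^{-s_kQ}p$. Lemma A.1 gives $J_0(p_k+Qp_k)=p_k$. Apply Lemma C.2 with $M=Q$ to the point $p+Qp$, and set
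$$
u_k=p_k+\ell_k,\qquad v_k=\beta_k^r(Qp_k-\ell_k). \tag{C.5}
$$
Then $u_k=J_{\beta_k}(p_k+Qp_k)$, so $v_k\in A_{\beta_k}(u_k)$. Moreover $\|v_k\|=O((k+b)^{-1})$, and
$$
u_{k+1}-u_k+\lambda v_k=\Big[p_{k+1}-p_k+\frac{\nu Qp_k}{k+b}\Big]+\ell_{k+1}-\ell_k-\frac{\nu\ell_k}{k+b}.
$$
The bracket is $O((k+b)^{-2})$. Hence (C.5) is a guide. As $b\to\infty$, we have $\Delta\to0$ and $u_0\to p$.

### C.3 Proof of Theorem 2.4

**Step 1: boundedness and the component in $W$.** Apply Lemma C.1 to (C.5) with $p=0$, and use (C.3). Almost surely the iterates are bounded, $\mathcal E_k(0)$ converges, and each of $x_k,w_k,\zeta_k$ differs from $y_{k+1}$ by $o(1)$. (If $\alpha=0$, then $x_k=w_k$.) In particular, $\|y_k\|$ converges.

For general $p\in\mathcal R$, (C.1) gives
$$\mathcal E_k(u_k)=\mathcal E_k(0)-2(1+\alpha)\langle\zeta_k,u_k\rangle+(1+\alpha)\|u_k\|^2.$$
Both energies converge and $\|u_k\|\to\|p\|$, so $\langle y_{k+1},e^{-s_kQ}p\rangle$ converges. Let $p$ run through a basis of $W$ contained in $\mathcal R$, and let $\Pi_W$ be the projection onto $W$. We obtain a random $\hat q\in W$ with
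$$
e^{s_kQ}\,\Pi_Wy_{k+1}\to\hat q\quad\text{a.s.} \tag{C.6}
$$

**Step 2: a pathwise inequality.** Set
$$
n_k\triangleq\zeta_{k+1}-\mathbb E_k\zeta_{k+1},\qquad m_k\triangleq\frac{\mathcal E_{k+1}(y_{k+1})-\mathbb E_k\mathcal E_{k+1}(y_{k+1})}{2(1+\alpha)}+\langle n_k,y_{k+1}\rangle.
$$
By (C.1), $\mathcal E_{k+1}(u)-\mathbb E_k\mathcal E_{k+1}(u)=2(1+\alpha)(m_k-\langle n_k,u\rangle)$ for all $u$.

By (C.3) and $\sum\mathbb ED_k<\infty$, the fractions in $m_k$ are almost surely absolutely summable. The martingale differences $n_k$ and $\langle n_k,y_{k+1}\rangle$ have almost surely summable conditional variances. Hence $\sum n_k$ and $\sum m_k$ converge almost surely. Define
$$
\mu_k\triangleq\frac{\mathcal E_k(0)}{2(1+\alpha)}+\sum_{j\ge k}m_j,\qquad\pi_k\triangleq\zeta_k+\sum_{j\ge k}n_j.
$$
Then $\mu_k$ converges, $\pi_k-y_{k+1}\to0$, and (C.2) implies
$$
\lambda\Psi_k(u)\le\mu_k-\mu_{k+1}+\langle\pi_{k+1}-\pi_k,u\rangle\qquad\forall u\in\operatorname{dom}g_2. \tag{C.7}
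$$
In Steps 3–5 we fix a sample path with all these properties.

**Step 3: limit curves in logarithmic time.** For $s\in\mathbb R$, put
$$
Y(s)\triangleq y_{\lfloor e^s\rfloor+1},\qquad\bar Y(s)\triangleq\int_0^\infty e^{-t}Y(s-t)\,dt.
$$
Then $\bar Y(\ln K)=\bar y^K$, and $\bar Y'=Y-\bar Y$ almost everywhere. So $\bar Y$ is bounded and Lipschitz.

Let $v\in B_r(u)$. Lemma C.2, with $M=0$ and the point $u+v$, gives pairs $(u+\ell_j,\beta_j^r(v-\ell_j))\in\operatorname{graph}A_{\beta_j}$. Insert them into (C.4) and (C.7). Summation by parts shows that $\sum_j\langle\pi_{j+1}-\pi_j,\ell_j\rangle$ converges. Hence, as $k\to\infty$ and uniformly in $l\ge k$,
$$
\sum_{j=k}^{l-1}\frac{\nu}{j+b}\langle v,y_{j+1}-u\rangle\le\langle y_{l+1}-y_{k+1},u\rangle+o(1).
$$
Since $\ln(1+1/j)=(j+b)^{-1}+O(j^{-2})$, for each $h>0$ we obtain
$$
\nu\int_s^{s+h}\langle v,Y(t)-u\rangle\,dt\le\langle Y(s+h)-Y(s),u\rangle+o(1)\qquad(s\to\infty).
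$$
Both sides are affine in $Y$. By dominated convergence, the same inequality holds for $\bar Y$.

Every sequence $t_n\to\infty$ has a subsequence along which $\bar Y(t_n+\cdot)$ converges locally uniformly to a Lipschitz curve $c$. Pass to this limit, divide by $h$, and let $h\downarrow0$. Wherever $c$ is differentiable, we get $\nu\langle v,c-u\rangle\le\langle\dot c,u\rangle$. With $f\triangleq-\dot c/\nu$, this reads
$$
\langle c-u,f-v\rangle\ge\langle c,f\rangle\qquad\forall(u,v)\in\operatorname{graph}B_r.
$$
If $\langle c,f\rangle\ge0$, maximality gives $f\in B_r(c)$. The choice $(u,v)=(c,f)$ then gives $\langle c,f\rangle=0$. Thus every limit curve has the following property:

$(\ast)$ $\|c(s)\|$ is nondecreasing. If it is constant on $[0,\infty)$, then $c(s)=T^r_{\nu s}c(0)$ for $s\ge0$.

**Step 4: proof of (ii).** Integrating (C.6) against $e^{-t}$ gives
$$
\Pi_W\bar Y(s)=e^{-\nu sQ}q+o(1),\qquad q\triangleq(I-\nu Q)^{-1}e^{\nu(\ln b)Q}\hat q. \tag{C.8}
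$$
Let $\Lambda\triangleq\limsup_{s\to\infty}\|\bar Y(s)\|$, and take a limit curve with $\|c(0)\|=\Lambda$. Since $\|c\|\le\Lambda$ everywhere, $(\ast)$ shows that $c$ is an orbit of constant norm on $[0,\infty)$. By Lemma A.1 it approaches $W$, while $\|\Pi_Wc(s)\|=\|q\|$ for all $s$. Hence $\Lambda=\|q\|$. So the component of $\bar Y$ in $W^\perp$ tends to zero, and
$$
\bar Y(s)=e^{-\nu sQ}q+o(1).
$$
The orthogonal group is compact, so there are $t_n\to\infty$ with $e^{-\nu t_nQ}\to I$. The corresponding limit curve is $e^{-\nu sQ}q$. By $(\ast)$ it is the orbit of $q$, and it returns to $q$ along $(t_n)$. Thus $q\in\mathcal R$, which proves (ii).

**Step 5: proof of (iii).** With $S=\ln K$, the logarithmic average is $S^{-1}\int_0^SY+o(1)$. Since $Y=\bar Y+\bar Y'$, it converges to the time average of $e^{-\nu sQ}q$. That average lies in $\ker Q$. It also lies in $\mathcal R$, which is closed and convex. So it belongs to $\Sigma_r$.

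**Step 6: proof of (iv).** Use the guide (C.5) with $p=x_0$. By (C.6),
$$\|\hat q-x_0\|^2=\lim_k\|\Pi_W(\zeta_k-u_k)\|^2\le\lim_k\mathcal E_k(u_k).$$
Lemma C.1 gives $\mathbb E\|\hat q-x_0\|^2\to0$ as $b\to\infty$. The matrix that maps $\hat q$ to $q$ in (C.8) is invertible, commutes with $Q$, has norm at most one, and fixes $\ker Q$ pointwise.

If $x_0\in\Sigma_r$, then $\|q-x_0\|\le\|\hat q-x_0\|$, and the claim follows. Otherwise $Qx_0\ne0$, so $\mathbb P(Qq\ne0)\to1$. When $Qq\ne0$, the curve $e^{-\nu sQ}q$ is recurrent and nonconstant. Since $\ln(K+1)-\ln K\to0$, the sequence $\bar y^K$ then has no limit.

**Step 7: proof of (i).** We no longer assume $\Sigma_r\ne\varnothing$. Suppose that $\sup_k(\|x_k\|+\|y_k\|)\le R$ on an event of positive probability. Enlarge $R$ so that the ball of radius $R$ meets $\mathcal S_2$. Add the indicator of the ball of radius $R+1$ to $g_2$, and mark the objects of the new problem with a prime. Assumptions 1 and 2 still hold.

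Each $A_\beta'$ has bounded domain, so it has a zero. By (B.4), cluster points of these zeros as $\beta\downarrow0$ belong to $\Sigma_r'$. Hence $\Sigma_r'\neq\varnothing$, and (iii) applies to the new problem.

Run both problems with the same draws. On the given event their iterates coincide, so $\Sigma_r'$ contains a point of norm at most $R$. Near that point $A_\beta'=A_\beta$, so it belongs to $\Sigma_r$. ∎

### C.4 Proof of Proposition 2.5

By (C.7), almost surely $\sum_{j=k}^{K-1}\Psi_j(u)\le C$ for all $k<K$ and all $u\in\mathcal U$. Monotonicity gives
$$\Psi_j(u)\ge H_2(y_{j+1},u)+\beta_jH_1(y_{j+1},u).$$
The values $H_1(y_{j+1},u)$ are bounded below, uniformly in $j$ and $u\in\mathcal U$. By convexity, $KH_2(\bar y^K,u)\le C+C'\sum_{j<K}\beta_j$. This is the first bound.

For $u\in\mathcal U\cap\mathcal S_2$ we have $H_2(y_{j+1},u)\ge0$, so $\sum_{j=k}^{K-1}\beta_jH_1(y_{j+1},u)\le C$. Multiply by $\beta_k^{-1}-\beta_{k-1}^{-1}\ge0$, where $\beta_{-1}^{-1}\triangleq0$, and sum over $k<K$. Convexity gives $KH_1(\bar y^K,u)\le C/\beta_{K-1}$. ∎

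### C.5 Proof of Proposition 2.6

By Step 1, almost surely $\|y_k-x\|$ converges for every $x\in\Sigma_r\subseteq W\cap\ker Q$. It therefore suffices to find one cluster point of $(y_k)$ in $\Sigma_r$. Note that $\sum\beta_k^r=\infty$.

(a) The vector $\tau^{-1}(z_k-y_{k+1})+V_k(y_{k+1})-V_k(w_k)$ lies in $A_{\beta_k}(y_{k+1})$, and its squared norm is at most $CD_k$. Since $\sum D_k<\infty$, it is $o(\beta_k^{r/2})$ along a subsequence. By (B.4), a cluster point lies in $\Sigma_{r/2}=\Sigma_r$.

(b) Here $A_{\beta_k}=\partial\Phi_k$ for a convex function $\Phi_k$. Take the guide (C.5) with $p=0$, so that $u_k=\ell_k$ and $v_k=-\beta_k^r\ell_k$. Then
$$
0\le\omega_k\triangleq\Phi_k(y_{k+1})-\Phi_k(u_k)-\langle v_k,y_{k+1}-u_k\rangle\le\Psi_k(\ell_k)+C\|v_k\|.
$$
By (C.7), Lemma C.2 and summation by parts, $\sum\omega_k<\infty$. So $\beta_k^{-r}\omega_k\to0$ along a subsequence.

The vector $-\ell_k$ is a $\beta_k^{-r}\omega_k$-subgradient of $\beta_k^{-r}\Phi_k$ at $y_{k+1}$. The Brøndsted–Rockafellar theorem gives a point of $\operatorname{graph}(\beta_k^{-r}A_{\beta_k})$ whose two components are within $(\beta_k^{-r}\omega_k)^{1/2}$ of $y_{k+1}$ and $-\ell_k$. By (B.4), a cluster point lies in $\Sigma_r$. ∎

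## D Proofs of Section 3

### D.1 Proof of Proposition 3.1

The graph of $\partial g_2$ is a finite union of polyhedra $\Gamma$. Fix $x$ and $\varepsilon$. The infimum defining $\phi(\beta,x,\varepsilon)$ is the least value of the finitely many linear programs
$$
\min\big\{t:\ (u,n)\in\Gamma,\ \ \|u-x\|_\infty\le\varepsilon,\ \ \|v\|_\infty\le t,\ \ v=n+F_2(u)+\beta F_1(u)\big\}.
$$
Their feasible sets contain no line, so each feasible program is solved at a vertex. Only the last $d$ equations involve $\beta$, and they do so affinely.

By Cramer's rule, for each $\beta$ the value $\phi(\beta,x,\varepsilon)$ is given by one of finitely many rational functions whose numerators have degree at most $d$. One of them is used along a sequence $\beta_n\to0$. Therefore $\operatorname{ord}(x,\varepsilon)\in\{0,\dots,d\}\cup\{\infty\}$, and the same holds for the depth. ∎

### D.2 Proof of Theorem 3.2

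Let $N\in\mathbb R^{m\times m}$ be the shift with $Ne_1=0$ and $Ne_j=e_{j-1}$. Let the columns of $E\in\mathbb R^{(m+1)\times m}$ be an orthonormal basis of $\mathbf 1^\perp$. The payoff matrices are
$$
M_2=-ENE^\top,\qquad M_1=EE^\top.
$$
Thus $F_i(x,x')=(M_ix',-M_i^\top x)$, $g_1=0$, and $g_2$ is the indicator of the product of two simplices. Parametrize profiles by $Z(p,p')\triangleq z^\circ+(Ep,Ep')$. Such a profile is fully mixed if $\|p\|,\|p'\|<1/(m+1)$. With $C_\beta\triangleq\beta I-N$,
$$
V_\beta(Z(p,p'))=(EC_\beta p',\,-EC_\beta^\top p).
$$
Let $\mathcal D\triangleq\{Z(se_m,te_1):s^2+t^2\le(m+2)^{-2}\}$.

**Proof of (i) and (ii).** Direct multiplication gives
$$
C_\beta(1,\beta,\dots,\beta^{m-1})^\top=\beta^me_m,\qquad C_\beta^\top(\beta^{m-1},\dots,\beta,1)^\top=\beta^me_1. \tag{D.1}
$$
The two test vectors tend to $e_1$ and $e_m$ as $\beta\downarrow0$. Hence, on $\mathcal D$,
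$$
(tEe_m,\,-sEe_1)\in B_m(Z(se_m,te_1)).
$$
So $\mathcal D\subseteq\operatorname{dom}B_m\subseteq\Sigma_r$ for all $r<m$. This proves (i) and $\mathcal D\subseteq\mathcal S_1$.

The circles $t\mapsto Z(\varrho\cos t\,e_m,\varrho\sin t\,e_1)$ in $\mathcal D$ solve $\dot x\in-B_m(x)$. Hence $\mathcal D\setminus\{z^\circ\}\subseteq\mathcal R_m\setminus\Sigma_m$, and Theorem 2.4(iv) gives (ii).

**Convergence in (iii) and (iv).** Since $C_\beta^{-1}=\sum_{j=0}^{m-1}\beta^{-j-1}N^j$, the least singular value of $C_\beta$ is at least $\beta^m/m$ for $\beta\le1$. At a fully mixed profile $z$, the normal cone is orthogonal to $V_\beta(z)$. Therefore
$$\operatorname{dist}(0,A_\beta(z))\ge\beta^m\|z-z^\circ\|/m.$$
It follows that $z^\circ$ is the only fully mixed point of $\Sigma_m$. Since $\Sigma_m$ is convex and $0\in A_\beta(z^\circ)$ for all $\beta$, we get $\Sigma_r=\{z^\circ\}$ for all $r\ge m$. Theorem 2.4(ii) and Proposition 2.6(a) now give the convergence claims.

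**Nonconvergence in (iii).** Zero is a simple eigenvalue of both $C_0C_0^\top$ and $C_0^\top C_0$. Hence there are unit vectors $l_\beta,l'_\beta$, analytic near $\beta=0$, with
$$
l_0=e_m,\qquad l_0'=e_1,\qquad C_\beta l'_\beta=\sigma_\beta l_\beta,\qquad C_\beta^\top l_\beta=\sigma_\beta l'_\beta.
$$
Here $|\sigma_\beta|$ is the least singular value of $C_\beta$. By (D.1) and the bound above, $\beta^m/m\le|\sigma_\beta|\le\beta^m$. In particular, $\sigma_\beta$ has constant sign for small $\beta>0$.

Write $x_0=Z(\varrho\cos t_0\,e_m,\varrho\sin t_0\,e_1)$ with $\varrho>0$. For large $b$, define
$$
t_{k+1}=t_k+\lambda\sigma_{\beta_k},\qquad u_k=Z(\varrho\cos t_k\,l_{\beta_k},\ \varrho\sin t_k\,l'_{\beta_k}),\qquad v_k=V_k(u_k).
$$
Taylor expansion gives $\chi_k+\|v_k\|^2=O(\beta_k^{2m}+\beta_k-\beta_{k+1})$. Since $2m\delta>1$, this is a guide, with $\Delta\to0$ and $u_0\to x_0$ as $b\to\infty$. By Lemma C.1 and (C.3), the event $\limsup_k\|y_{k+1}-u_k\|<\varrho/2$ has probability tending to one.

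Since $m\delta<1$, the angles $t_k$ diverge while their increments vanish. So $u_k$ accumulates at every point of a circle of radius $\varrho$. On the event above, $(y_k)$ therefore has no limit. ∎
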